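# Holdout Cross-Validation and an Exact Shrinkage Formula for Large Time-Varying Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvalue cleaning is well understood for a constant population covariance, but it is mostly applied to systems whose covariance moves. We study the forecast of the next conditional covariance matrix in the high-dimensional regime, without a model for its evolution. The matrix may rotate and may react to past data, provided it is well conditioned and changes little over a number of steps small compared with the dimension. For any weighting window, we prove that the time-ordered holdout converges to the oracle as soon as the limiting sample spectrum has a density. On a flat window, $k$-fold cross-validation with growing $k$ keeps a positive excess error. For the exponential window, we show that a sample spectrum which is steady in time determines the oracle through a closed formula, whatever the motion of the eigenvectors. Finally, no other window of full rank has this property: for each of them, no function of the sample covariance attains the oracle in all stationary models.

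## 1 Introduction

Covariance matrices are needed in finance, signal processing and neuroscience, and the relevant matrix is often tomorrow's. When the dimension $n$ is comparable to the number $t$ of observations, the sample covariance is a poor estimator. The usual remedy is a Rotational Invariant Estimator (RIE), which keeps the sample eigenvectors and replaces the eigenvalues. The best replacement, called the oracle, depends on the unknown matrix. Ledoit and Péché (2011) showed that it can nevertheless be computed from the sample spectrum in high dimension, which led to Non-Linear Shrinkage (NLS; Ledoit and Wolf, 2012). Their formula has been extended to general multiplicative noise (Bun et al., 2016), correlated samples (Burda and Jarosz, 2022) and weighted samples (Oriol, 2024). In all these works there is one fixed population matrix.

In practice that matrix moves. Practitioners respond with exponential weights (Pafka et al., 2004; Tan and Zohren, 2020) or with parametric dynamics (Engle et al., 2019). For one such dynamics, the scalar BEKK model, Ding and Zheng (2022) obtained the optimal shrinkage for the *unconditional* covariance. Bongiorno, Challet and Loeper (2023) found that on equity data NLS is beaten by a fixed list of eigenvalues, the Average Oracle, learned from time-ordered splits. Bongiorno and Challet (2023) analysed a model that alternates between matrices, and described a covariance that changes slightly at every step as beyond current analytical methods.

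Cross-Validation (CV) offers another route to the oracle (Abadir et al., 2014; Bartz, 2016). For independent, identically distributed (i.i.d.) data, Lam (2016) proved that a single train-test split, the holdout, is asymptotically efficient. Lamrani, Bongiorno and Potters (2025) computed its expected error and found an optimal train-test ratio of order $\sqrt n$. Lamrani, Collins and Bouchaud (2025) extended this to non-Gaussian noise. The first of these two papers observes that $k$-fold CV does better on i.i.d. data. It suggests that the real advantage of the holdout lies in non-stationary data, since it never trains on the future. That suggestion is our starting point.

We prove three results for a time-varying conditional covariance.

1. **The holdout attains the oracle** for the next covariance matrix, for any window, if the limiting sample spectrum has a density (Theorem 3.1). The ranking observed on i.i.d. data is then reversed: $k$-fold CV is strictly worse (Corollary 3.1).
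2. **With exponential weights, no test set is needed.** Let the weights decay at rate $q/n$ per step, and let the sample spectrum be steady in time with density $\rho$. Then the oracle eigenvalue attached to the sample eigenvalue $\lambda$ is
$$
\xi(\lambda)=\frac{\sin\big(\pi q\lambda\rho(\lambda)\big)}{\pi q\,\rho(\lambda)}\,\exp\Big(q+q\lambda\ \mathrm{p.v.}\!\int\frac{\rho(x)\,dx}{x-\lambda}\Big).\tag{1}
$$
Nothing about the speed or the nature of the drift has to be estimated (Theorem 3.2).
3. **Only exponential weights allow such a formula** (Theorem 3.3). In particular, no repair of NLS based on the ordinary sample covariance can succeed under all stationary drifts.

For a constant population matrix, (1) is the known multiplicative-noise formula specialized to exponential weights. What is new is that it stays exact under drift. The reason is a balance of fluxes. Forgetting pulls the eigenvalues down at a known speed, and each new observation pushes them up by an amount governed by the out-of-sample variances. If the spectrum does not move, the first effect reveals the second.

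The main difficulty is to show that the exact finite-sample oracle eigenvalues vary regularly along the spectrum. This is a weak form of quantum unique ergodicity. Strong forms are known for matrices with independent entries (Bourgade and Yau, 2017), but independence is not available here. We use instead a commutator inequality along the sequence of rank-one updates.

Section 2 gives the definitions. Section 3 treats a general window, then the exponential window, then the impossibility result.

## 2 Definitions

We write $\tau=\frac1n\mathrm{Tr}$ and $\|A\|_F^2=\tau(AA^*)$. Limits are taken as $n\to\infty$ unless stated otherwise. The letter $C$ denotes constants that depend only on $a,b,K,w$ below.

### 2.1 Multivariate distributions

For each $n$, let $(x_s)_{s\in\mathbb Z}$ be random vectors of $\mathbb R^n$ adapted to a filtration $(\mathcal F_s)$, and let $\Sigma_s=\mathbb E[x_sx_s^T\mid\mathcal F_{s-1}]$. Today is date $0$, and the target is $\Sigma:=\Sigma_1$.

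**Assumption 2.1.** There are constants $0<a\le b$ and $K$ such that:

- **(H1)** $a\le\Sigma_s\le b$ for all $s$.
- **(H2)** For every $\mathcal F_{s-1}$-measurable complex matrix $A$,
$$\mathbb E\big[\,|x_s^TAx_s-\mathrm{Tr}(\Sigma_sA)|^2\mid\mathcal F_{s-1}\big]\le K\,\mathrm{Tr}(AA^*).$$
- **(H3)** $\omega(\delta):=\limsup_n\max_{0\le j\le\delta n}\mathbb E\|\Sigma_{-j}-\Sigma\|_F^2$ tends to $0$ as $\delta\to0$.

Given (H1), condition (H2) holds if $x_s=\Sigma_s^{1/2}z_s$, where $z_s$ is independent of $\mathcal F_{s-1}$ and has independent standardized entries with bounded fourth moments. Condition (H3) allows $\Sigma_s$ to change completely over $n$ steps, and $\Sigma_s$ may depend on past observations.

We call the drift *exogenous* if the definition of $\Sigma_s$ and (H2) remain true when $\mathcal F_{s-1}$ is replaced by the $\sigma$-field generated by all the $\Sigma_r$ and all the $x_r$ with $r\ne s$. This is the case when the $z_s$ above are independent of the whole path $(\Sigma_r)$.

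#### 2.1.1 Weighted sample covariance

**Definition 2.1.** A *window* is a bounded, non-increasing, right-continuous probability density $w$ on $[0,\infty)$. Put $q=w(0)$ and $w_j=w(j/n)$. The sample covariance at date $s$ is
$$E_s=\frac1n\sum_{j\ge0}w_j\,x_{s-j}x_{s-j}^T,\qquad E:=E_0 .$$
The *flat* window $q\mathbf 1_{[0,1/q)}$ gives the ordinary sample covariance of $t=\lceil n/q\rceil$ observations. The *exponential* window is $qe^{-qu}$. A window has *full rank* if $w(\ell)>0$ for some $\ell>1$.

Put $y_{-j}=(w_j/n)^{1/2}x_{-j}$ and $S_s=\sum_{r\le s}y_ry_r^T$ for $s\le0$, so that $E=S_0$. By (H1) and (H2), $\mathbb E(x_r^Tx_s)^2\le b^2n$ for $r\neq s$, and $\mathbb E|x_s|^4\le Cn^2$. Hence, for any set $J$ of lags,
$$
\mathbb E\Big\|\sum_{j\in J}y_{-j}y_{-j}^T\Big\|_F^2\le \frac Cn\sum_{j\in J}w_j .\tag{2}
$$

Let $\lambda_i$ and $v_i$ be the ordered eigenvalues and the eigenvectors of $E$. Put $\mu_n=\frac1n\sum_i\delta_{\lambda_i}$ and $g_n(z)=\tau((E-z)^{-1})$. By (2), the random measures $\mu_n$ are tight. A *limiting spectrum* is a limit in law $\mu$ along a subsequence, and $g$ is its Stieltjes transform. We will use the following condition.

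- **(H4)** Every limiting spectrum is almost surely absolutely continuous.

We will see that (H4) is automatic for exogenous drift with a full-rank window, and also in the setting of formula (1).

**Definition 2.2.** The spectrum is *steady* if, for every small enough $\delta>0$,
$$\frac1n\sum_i\big|\lambda_i(E_{-\lceil\delta n\rceil})-\lambda_i(E_0)\big|\to0\quad\text{in probability.}$$

This condition involves only observed eigenvalues and does not constrain the eigenvectors.

**Example 2.1.** Let $a\le D\le b$ be deterministic. Put $O_0=1$ and $O_s=O_{s-1}R_s$, where the $R_s$ are i.i.d. orthogonal matrices such that $R_s-1$ has bounded rank. Let $x_s=O_sD^{1/2}z_s$, with i.i.d. $z_s$ as above, independent of the $R_s$. The drift is exogenous, and (H1)–(H3) hold with $\omega(\delta)=O(\delta)$.

The spectrum is steady for every window. Indeed, its law does not depend on the date. Resampling one $z_r$ or one $R_r$ changes $O_s^TE_sO_s$ by a matrix of bounded rank, hence changes its eigenvalue distribution function by $O(1/n)$. The Efron–Stein inequality then gives concentration when the sum is restricted to lags below $Tn$. The remaining lags have expected normalized trace at most $b\int_T^\infty w+o(1)$.

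If the $R_s$ are reflections with uniform random axes, then
$$\mathbb E\,\tau(\Sigma_s\Sigma_{r})=\tau(D)^2+\big(\tau(D^2)-\tau(D)^2\big)e^{-4|s-r|/n}+o(1).$$

### 2.2 Covariance matrix estimation

#### 2.2.1 Oracle estimator

**Definition 2.3.** For a symmetric matrix $S$ with eigenvector matrix $V$, let $\Pi_S(B)=V\,\mathrm{Diag}(V^TBV)V^T$. If eigenvalues are repeated, $V$ is any measurable choice depending only on $S$. The *oracle* is $\Xi^O=\Pi_E(\Sigma)$.

The map $\Pi_S$ is an orthogonal projection for $\|\cdot\|_F$ and fixes every function of $S$. Thus $\Xi^O$ is the best forecast that has the eigenvectors of $E$. For i.i.d. data and a flat window, the Ledoit–Péché formula describes its eigenvalues as $\lambda/|1-q-q\lambda g(\lambda+i0)|^2$.

#### 2.2.2 Cross-validation estimators

**Definition 2.4.** Let $t_{\rm out}\ge1$. Put $E_{\rm in}=S_{-t_{\rm out}}$ and $E_{\rm out}=t_{\rm out}^{-1}\sum_{0\le j<t_{\rm out}}x_{-j}x_{-j}^T$. The *time-ordered holdout estimator* is
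$$\Xi^H=\Pi_{E_{\rm in}}(E_{\rm out}).$$

**Definition 2.5.** For the flat window, fix a partition of the $t$ dates into $k$ folds of equal size. Let $E_{{\rm out},l}$ be the average of $x_sx_s^T$ over fold $l$, and let $E_{{\rm in},l}$ be $E$ with the terms of that fold removed. The *$k$-fold CV estimator* is
$$\Xi^{CV}=\frac1k\sum_{l=1}^k\Xi_l,\qquad \Xi_l=\Pi_{E_{{\rm in},l}}(E_{{\rm out},l}).$$

We will use the classical rank-one formula (see Simon, 2005). If $G=(S-z)^{-1}$, $p=Gy$ and $\vartheta=y^TGy$, then $G'=(S+yy^T-z)^{-1}$ satisfies
$$
G'=G-\frac{pp^T}{1+\vartheta},\qquad G'y=\frac p{1+\vartheta}.\tag{3}
$$
The trace norm of $G'-G$ is at most $1/\eta$ if $\operatorname{Im}z=\eta>0$. It is at most $1/r$ if $z=-r<0$ and $S\ge0$.

## 3 Derivation of the Forecasting Error

### 3.1 General case

**Theorem 3.1.** *Assume (H1)–(H4), with any window. If $t_{\rm out}\to\infty$ and $t_{\rm out}/n\to0$, then*
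$$\mathbb E\|\Xi^H-\Xi^O\|_F^2\to0 .$$
*In particular, $\mathbb E\|\Xi^H-\Sigma\|_F^2-\mathbb E\|\Xi^O-\Sigma\|_F^2\to0$.*

The oracle uses all the data, and removing a few observations can change its individual eigenvectors completely. The theorem therefore rests on the following regularity result. Let $\mathcal L_L$ be the set of $L$-Lipschitz functions from $\mathbb R$ to $[0,b]$.

**Proposition 3.1.** *Assume (H1)–(H4).*

*(i) For every $\varepsilon>0$ there is $L$ such that $\limsup_n\mathbb E\min_{f\in\mathcal L_L}\|\Xi^O-f(E)\|_F^2\le\varepsilon$.*

*(ii) If $E'$ is a random symmetric matrix with $\mathbb E\|E'-E\|_F^2\to0$, then $\mathbb E\|\Pi_{E'}(\Sigma)-\Xi^O\|_F^2\to0$.*

*Proof.* **Step 1: reduction.** For $\gamma>0$, define
$$T^S_\gamma B=\frac\gamma2\int_{\mathbb R}e^{-\gamma|u|}\,e^{iuS}Be^{-iuS}\,du .$$
In the eigenbasis of $S$, this multiplies $B_{ij}$ by $\gamma^2/(\gamma^2+(\lambda_i(S)-\lambda_j(S))^2)$. So $T_\gamma^S$ is a contraction for $\|\cdot\|_F$, and $\Pi_ST^S_\gamma=\Pi_S$. It also preserves the set of real symmetric matrices with $0\le B\le b$. Since $\|e^{iuS}-e^{iuS'}\|_F\le|u|\|S-S'\|_F$, on that set
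$$
\|T^S_\gamma B-T^{S'}_\gamma B\|_F\le 2b\,\gamma^{-1}\|S-S'\|_F.\tag{4}
$$

Any subsequence has a further subsequence along which $\mu_n\to\mu$ in law and the measures
$$\sigma_n=\mathbb E\,\frac1n\sum_{i,j}(v_i^T\Sigma v_j)^2\,\delta_{\lambda_i-\lambda_j},$$
whose mass is at most $b^2$, converge vaguely to some $\sigma$. We claim that along it, for every $\varepsilon>0$, there are $\gamma$, $L$ and random functions $f\in\mathcal L_L$ with
$$
\limsup_n\mathbb E\|T_\gamma^E\Sigma-f(E)\|_F^2\le\varepsilon.\tag{5}
$$

This suffices. Applying $\Pi_E$ gives $\|\Xi^O-f(E)\|_F\le\|T^E_\gamma\Sigma-f(E)\|_F$. If (i) failed, there would be $\varepsilon_0>0$ and a subsequence $n_L$ along which the error with Lipschitz constant $L\to\infty$ exceeds $\varepsilon_0$. This contradicts (5). For (ii), use the same inequality for $E'$, together with (4) and $\|f(E)-f(E')\|_F\le L\|E-E'\|_F$. This gives
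$$\|\Pi_{E'}(\Sigma)-\Xi^O\|_F\le2\|T^E_\gamma\Sigma-f(E)\|_F+(2b/\gamma+2L)\|E'-E\|_F .$$

**Step 2: a matrix known in advance that nearly commutes with $E$.** For $\eta>0$, and with entries taken in the eigenbasis of $S$, put
$$\phi(S,A)=\frac1n\sum_{i,j}A_{ij}^2\,\frac{(\lambda_i(S)-\lambda_j(S))^2}{(\lambda_i(S)-\lambda_j(S))^2+4\eta^2}.$$
The square root of $\phi$ is a seminorm in $A$, bounded by $\|A\|_F$. For every $\eta$,
$$\limsup_n\mathbb E\,\phi(E,T^E_\gamma\Sigma)\le\int_{x\ne0}\frac{\gamma^4}{(\gamma^2+x^2)^2}\,d\sigma(x).$$
The right side tends to $0$ with $\gamma$. Fix $\kappa\in(0,1)$, and choose $\gamma$ so that it is at most $\kappa^2$.

Next, put
$$m=\lceil\kappa\eta n\rceil,\qquad A=T_\gamma^{S_{-m}}\Sigma_{-m}.$$
The matrix $A$ is $\mathcal F_{-m}$-measurable, and $0\le A\le b$. By (H3), (2) and (4),
$$\limsup_n\mathbb E\|A-T^E_\gamma\Sigma\|_F^2\le2\omega(\eta)+C\eta/\gamma^2.$$
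Choose $\eta\in(0,1)$ so small that this is at most $\kappa^2$ and that $w(\eta)\ge q/2$. Writing $\phi_s=\mathbb E\,\phi(S_s,A)$, we obtain
$$
\limsup_n\mathbb E\|A-T^E_\gamma\Sigma\|_F^2\le\kappa^2,\qquad\limsup_n\phi_0\le4\kappa^2.\tag{6}
$$

**Step 3: the effect of one observation.** Let $-m<s\le0$ and $z=\lambda+i\eta$. Use the notation of (3) with $S=S_{s-1}$ and $y=y_s$, and put $Q=GA-AG$. Integrating each entry in the eigenbasis gives
$$2\pi n\,\phi(S_{s-1},A)=\eta\int\mathrm{Tr}(QQ^*)\,d\lambda .$$
By (3), the new observation replaces $Q$ with $Q-W/(1+\vartheta)$, where $W=p(Ap)^T-(Ap)p^T$.

Put $Y=\eta\min_{c\in[0,b]}|(A-c)p|^2$. The unconstrained minimizer $p^*Ap/|p|^2$ lies in $[0,b]$, and $Y\le b^2\eta|p|^2$. Therefore
$$\eta^2\,\mathrm{Tr}(WW^*)=2\eta^2\big(|p|^2|Ap|^2-(p^*Ap)^2\big)=2\eta|p|^2\,Y\ge2Y^2/b^2.$$
Since $Q^T=-Q$, we also have $|\mathrm{Tr}(Q^*W)|\le2b|p||Q^*p|$. Expanding the square yields
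$$
2\pi n\eta\,(\phi_s-\phi_{s-1})\ge\frac2{b^2}\,\mathcal V_s-4b\eta^2\,\mathbb E\!\int|G'y|\,|Q^*Gy|\,d\lambda,\qquad \mathcal V_s:=\mathbb E\!\int\frac{Y^2\,d\lambda}{|1+\vartheta|^2}.
$$

Now $\mathbb E\int|G'y|^2d\lambda=\pi\,\mathbb E|y|^2/\eta\le C/\eta$. The matrices $Q$ and $G$ are $\mathcal F_{s-1}$-measurable, so (H1) gives
$$\mathbb E\int|Q^*Gy|^2d\lambda\le\frac{qb}{n\eta^2}\,\mathbb E\int\mathrm{Tr}(QQ^*)\,d\lambda\le\frac{C\phi_{s-1}}{\eta^3}.$$
By the Cauchy–Schwarz inequality,
$$
2\pi n\eta\,(\phi_s-\phi_{s-1})\ge2b^{-2}\,\mathcal V_s-C\phi_{s-1}^{1/2}.\tag{7}
$$

Since $\phi_{s-1}\le b^2$, (7) first implies $\phi_{s-1}\le\phi_s+C/(n\eta)$. With (6), this gives $\phi_s\le C\kappa$ for all $-m\le s\le0$ and large $n$. Summing (7) over $s$ then gives
$$\frac1m\sum_s\mathcal V_s\le C\phi_0/\kappa+C\sqrt\kappa\le C\sqrt\kappa.$$
From now on we fix a date $s=s(n)$ with $\mathcal V_s\le C\sqrt\kappa$.

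**Step 4: from one observation to a trace.** Put
$$Z(\lambda)=\min_{c\in[0,b]}\tau\big((A-c)^2\operatorname{Im}(E-z)^{-1}\big),\qquad 0\le Z\le b^2\operatorname{Im}g_n(z).$$
Given $\mathcal F_{s-1}$, the mean of $\eta|(A-c)p|^2$ is at least $\frac{qa}2\tau((A-c)^2\operatorname{Im}G)$. Apply (H2) to $G^*G$, $G^*AG$ and $G^*A^2G$. It shows that the deviation from this mean, maximized over $c\in[0,b]$, has expectation at most $C/(\eta\sqrt n)$. By the trace-norm bound after (3), replacing $G$ by $(E-z)^{-1}$ changes the normalized trace by at most $b^2m/(n\eta)\le C\kappa$. Hence
$$
Z\le CY+C\kappa+e_n(\lambda),\qquad \mathbb E\,e_n(\lambda)\le C/(\eta\sqrt n).\tag{8}
$$

Let $R\ge1$. On the set $\{|\lambda|\le R,\ |\vartheta|\le R\}$, the Cauchy–Schwarz inequality bounds $\mathbb E\int Y$ by $\sqrt{2R}\,(1+R)\mathcal V_s^{1/2}$. By (8), this set contributes at most $CR^{3/2}\kappa^{1/4}+o(1)$ to $\mathbb E\int Z$.

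Outside this set we use $Z\le b^2\operatorname{Im}g_n$. The region $|\lambda|>R$ contributes at most $C/R$, because $\mathbb E\,\tau(E)\le C$ and $\eta<1$.

The set $\{\lambda:|\vartheta|>R\}$ has length at most $2\pi|y|^2/R$. This is Kolmogorov's weak-type bound: the function $i\vartheta/(\vartheta+iR)$ is the Stieltjes transform of a positive measure of mass $|y|^2/R$, and its imaginary part is at least $1/2$ on that set. The contribution of this set is therefore at most
$$CR^{-1/2}+b^2\,\mathbb E\int\big(\operatorname{Im}g_n(z)-\sqrt R\big)_+\,d\lambda .$$
For fixed $\eta$, the last integral is a bounded and weakly continuous function of $\mu_n$, by Scheffé's lemma. Let $\rho$ be the density of $\mu$. By Jensen's inequality, the limit of its expectation is at most $h(R)=\mathbb E\int(\pi\rho-\sqrt R)_+$. The quantity $h(R)$ does not depend on $\eta$, and it tends to $0$ as $R\to\infty$. Altogether,
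$$
\limsup_n\mathbb E\int Z\,d\lambda\le C\big(R^{3/2}\kappa^{1/4}+R^{-1/2}+h(R)\big).\tag{9}
$$

**Step 5: conclusion.** Let $c(\lambda)$ be the minimizer in $Z(\lambda)$, let $P_\eta$ be the Poisson kernel, and put $f=P_\eta*c$. Then $f\in\mathcal L_{b/\eta}$. By Jensen's inequality,
$$\frac1\pi\int Z\,d\lambda=\frac1n\sum_i\int P_\eta(\lambda-\lambda_i)\,|(A-c(\lambda))v_i|^2\,d\lambda\ \ge\ \|A-f(E)\|_F^2 .$$
Choose $R$ large and then $\kappa$ small. Then (6) and (9) give (5). ∎

*Proof of Theorem 3.1.* By (2), $\mathbb E\|E_{\rm in}-E\|_F^2\to0$. By Proposition 3.1(ii), it suffices to show that $\Pi_{E_{\rm in}}(E_{\rm out}-\Sigma)$ tends to $0$ in mean square. Write
$$E_{\rm out}-\Sigma=\frac1{t_{\rm out}}\sum_{j<t_{\rm out}}\big(x_{-j}x_{-j}^T-\Sigma_{-j}\big)+\frac1{t_{\rm out}}\sum_{j<t_{\rm out}}\big(\Sigma_{-j}-\Sigma\big).$$
The second term tends to $0$ by (H3). The eigenvectors of $E_{\rm in}$ are known before the test dates. In that basis, each diagonal entry of the first term is thus an average of martingale differences. Its mean square is at most $K/t_{\rm out}$ by (H2). ∎

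We now check that (H4) costs nothing when the covariance does not react to the data.

**Proposition 3.2.** *If the drift is exogenous and the window has full rank, then (H1) and (H2) imply (H4).*

*Proof.* Let $\vartheta_j=y_{-j}^T(E-y_{-j}y_{-j}^T-z)^{-1}y_{-j}$, with $z$ fixed, either negative or in the upper half-plane. By (3) and (H2),
$$y_{-j}^T(E-z)^{-1}y_{-j}=\frac{\vartheta_j}{1+\vartheta_j},\qquad\vartheta_j=w_j\,\tau\big(\Sigma_{-j}(E-z)^{-1}\big)+o(1),$$
where the error tends to $0$ in $L^2$, uniformly in $j$.

First take $z=-r<0$. We have $\frac1n\sum_j\vartheta_j/(1+\vartheta_j)=\tau(E(E+r)^{-1})\le1$. Keeping only the lags $j<\ell n$ and passing to the limit gives $a\,w(\ell)\,g(-r)\le1/(\ell-1)$ for all $r>0$. So $\mu$ has no atom at $0$.

Next take $T$ with $w(T)>0$, and put $\beta_n=\frac1n\sum_{j<Tn}\sum_i(v_i^Ty_{-j})^2\delta_{\lambda_i}$. Pass to a joint limit $(\mu,\beta)$. Then $\beta\le\lambda\,d\mu$, and the difference has expected mass at most $b\int_T^\infty w$.

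The imaginary part of $\vartheta_j/(1+\vartheta_j)$ is at most $1/\operatorname{Im}\vartheta_j$. It is also at most $|y_{-j}|^2/\operatorname{Im}z$, which gives uniform integrability. In the limit,
$$\operatorname{Im}\int\frac{d\beta(x)}{x-z}\le\frac{T}{a\,w(T)\operatorname{Im}g(z)}\qquad(\operatorname{Im}z>0).$$
The Poisson integral of a positive measure tends to $+\infty$ at almost every point for its singular part. At almost every point for the singular part of $\beta$, both the left side and $\operatorname{Im}g$ would therefore diverge, which is impossible. So $\beta$ is absolutely continuous. Letting $T$ increase to the end of the support of $w$ shows that $\lambda\,d\mu$ is absolutely continuous. ∎

The next corollary measures the cost of validating on the past. It applies to the random reflections of Example 2.1 whenever the eigenvalues of $D$ have a nonzero limiting variance and $\tau(D)$ converges.

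**Corollary 3.1.** *Consider the flat window with $q<1$ and an exogenous drift satisfying (H1)–(H3). Suppose that $\mathbb E\,\tau(\Sigma_s\Sigma_r)=\chi(|s-r|/t)+o(1)$ uniformly for $-t<r,s\le1$, where $\chi$ is continuous, non-increasing and non-constant on $[0,1]$. Let $k\to\infty$, with any choice of folds, and let $t_{\rm out}$ be as in Theorem 3.1. Then*
$$\liminf_n\Big(\mathbb E\|\Xi^{CV}-\Sigma\|_F^2-\mathbb E\|\Xi^H-\Sigma\|_F^2\Big)\ge\frac{\big(\int_0^1(1-2u)\chi(u)\,du\big)^2}{\limsup_n\mathbb E\,\tau(E^2)}>0 .$$

*Proof.* By (H2), $\mathbb E\|\Xi_l\|_F^2\le b^2+K$. By (2), $\mathbb E\|E_{{\rm in},l}-E\|_F^2\le C/k$. Proposition 3.1(ii), applied to the worst fold, shows that $\Pi_{E_{{\rm in},l}}(\Sigma)-\Xi^O\to0$ in mean square, uniformly in $l$.

Since $\tau(\Xi_l\Sigma)=\tau(\Xi_l\,\Pi_{E_{{\rm in},l}}(\Sigma))$, it follows that $\mathbb E\,\tau(\Xi^{CV}(\Sigma-\Xi^O))\to0$. By Theorem 3.1, the difference of errors is thus $\mathbb E\|\Xi^{CV}-\Xi^O\|_F^2+o(1)$.

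Now $\tau(\Xi_lE_{{\rm in},l})=\tau(E_{{\rm out},l}E_{{\rm in},l})$. Up to $o(1)$, $\mathbb E\,\tau(\Xi^{CV}E)$ is therefore the average of $\mathbb E\,\tau(\Sigma_s\Sigma_r)$ over pairs of dates in different folds. These are a fraction $1-1/k$ of all pairs, so
$$\mathbb E\,\tau(\Xi^{CV}E)\to\int_0^12(1-u)\chi(u)\,du,\qquad\mathbb E\,\tau(\Xi^OE)=\mathbb E\,\tau(\Sigma E)\to\int_0^1\chi(u)\,du .$$
Subtract these limits and apply the Cauchy–Schwarz inequality. ∎

### 3.2 Exponential window case

For $\eta>0$ and $z=\lambda+i\eta$, define
$$
\xi_\eta(\lambda)=\frac{\operatorname{Im}\,e^{\,q(1+z\,g_n(z))}}{q\,\operatorname{Im}g_n(z)},\quad\text{truncated to }[0,1/\eta].\tag{10}
$$
The estimator $\xi_\eta(E)$ uses only $E$ and the decay rate $q$.

**Theorem 3.2.** *Consider the exponential window, with any $q>0$. Assume (H1)–(H3) and that the spectrum is steady.*

*(i) Every limiting spectrum has a density $\rho$ with $q\lambda\rho(\lambda)\le1$. In particular, (H4) holds and Theorem 3.1 applies.*

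*(ii) The estimator (10) attains the oracle:*
$$\lim_{\eta\to0}\limsup_{n\to\infty}\ \mathbb E\|\xi_\eta(E)-\Xi^O\|_F^2=0 .$$

*(iii) Suppose that $\mu_n$ converges in probability to a non-random $\mu$. Then $\xi_\eta$ converges, as $n\to\infty$ and then $\eta\to0$, $\mu$-almost everywhere to the function $\xi$ of (1). Moreover,*
$$\mathbb E\|\Xi^O-\Sigma\|_F^2=\mathbb E\,\tau(\Sigma^2)-\int\xi^2\,d\mu+o(1).$$

The proof starts from an identity that holds for every window and does not need steadiness. It is an averaged form of Krein's spectral shift formula for rank-one perturbations (see Simon, 2005). Put $\theta_n(z)=\tau(\Sigma(E-z)^{-1})$.

**Proposition 3.3.** *Assume (H1)–(H3). Let $r>0$ and $m=\lceil\delta n\rceil$. Then*
$$\lim_{\delta\to0}\limsup_n\ \mathbb E\,\Big|\frac nm\Big(\tau\log(E+r)-\tau\log(S_{-m}+r)\Big)-\log\big(1+q\,\theta_n(-r)\big)\Big|=0 .$$

*Proof.* By the matrix determinant lemma, the first term equals
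$$\frac1m\sum_{-m<s\le0}\log\big(1+y_s^T(S_{s-1}+r)^{-1}y_s\big).$$
By (H2), each quadratic form is within $C/(r\sqrt n)$ of $w_{-s}\,\tau(\Sigma_s(S_{s-1}+r)^{-1})$ in $L^1$. Replace successively $w_{-s}$ by $q$, $\Sigma_s$ by $\Sigma$, and $S_{s-1}$ by $E$. In $L^1$ this costs at most
$$Cr^{-1}\big(q-w(\delta)+\omega(\delta)^{1/2}+\delta\big)+o(1).$$
Finally, $\log(1+x)$ is $1$-Lipschitz on $[0,\infty)$. ∎

*Proof of Theorem 3.2.* For the exponential window, the training matrix is a multiple of an earlier sample covariance:
$$S_{-m}=e^{-qm/n}E_{-m}.$$
By steadiness, the first term in Proposition 3.3 is therefore equal, up to an error that tends to $0$ in probability, to
$$\frac1\delta\int\log\frac{\lambda+r}{e^{-q\delta}\lambda+r}\,d\mu_n=q\int\frac{\lambda}{\lambda+r}\,d\mu_n+O(\delta).$$
The $O(\delta)$ is uniform, since the second derivative of $u\mapsto\log(e^{-u}\lambda+r)$ is at most $1/4$. Letting $\delta\to0$, we get
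$$\log(1+q\theta_n(-r))-q(1-rg_n(-r))\to0\quad\text{in probability.}$$

Let $o_i=v_i^T\Sigma v_i$ be the oracle eigenvalues. Then $\theta_n$ is the Stieltjes transform of $\nu_n=\frac1n\sum_io_i\delta_{\lambda_i}$, and $a\mu_n\le\nu_n\le b\mu_n$. Take any joint limit $(\mu,\nu)$, with transforms $g$ and $\theta$. The relation above holds for all rational $r$ almost surely. By analytic continuation,
$$
1+q\,\theta(z)=e^{\,q(1+z\,g(z))},\qquad z\notin[0,\infty).\tag{11}
$$

(i) At $z=-r$, (11) gives $a\,g(-r)\le\theta(-r)\le(e^q-1)/q$. So $\mu$ has no atom at $0$.

In the upper half-plane, the left side of (11) has positive imaginary part. The continuous function
$$q\operatorname{Im}(1+zg(z))=q\operatorname{Im}\int\frac{\lambda\,d\mu(\lambda)}{\lambda-z}$$
therefore never equals $\pi$. It tends to $0$ at $i\infty$, so it stays below $\pi$. By Stieltjes inversion, $\lambda\,d\mu$ has a density bounded by $1/q$.

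(ii) Fix $\eta\le1/b$, and put $\tilde\xi_\eta(\lambda)=\operatorname{Im}\theta_n(z)/\operatorname{Im}g_n(z)\in[a,b]$. The quantity $\|\xi_\eta(E)-\tilde\xi_\eta(E)\|_F^2$ is a bounded, weakly continuous function of $(\mu_n,\nu_n)$. By (11), it vanishes at every limit. Its expectation thus tends to $0$.

It remains to compare $\tilde\xi_\eta(E)$ with $\Xi^O$. We have
$$\tilde\xi_\eta(\lambda_i)=\sum_jM_{ij}o_j,\qquad M_{ij}=\frac{P_\eta(\lambda_i-\lambda_j)}{\sum_lP_\eta(\lambda_i-\lambda_l)} .$$
We use the covering argument of kernel regression (Devroye and Wagner, 1980). Cut $\mathbb R$ into intervals of length $\eta$. If $\lambda_i$ lies in the interval $I$, the denominator of $M_{ij}$ is at least $n\mu_n(I)/(2\pi\eta)$. So if $I$ is $d$ intervals away from $\lambda_j$,
$$\sum_{i:\lambda_i\in I}M_{ij}\le\frac C{1+d^2}.$$
In particular, the column sums of $M$ are bounded by $C$, and its row sums equal $1$. For $f\in\mathcal L_L$, Jensen's inequality gives
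$$
\begin{aligned}
\|\tilde\xi_\eta(E)-\Xi^O\|_F^2&\le\frac1n\sum_{i,j}M_{ij}(o_j-o_i)^2\\
&\le C\|\Xi^O-f(E)\|_F^2+C\sum_{d\ge0}\frac{\min\big(b^2,L^2\eta^2(d+1)^2\big)}{1+d^2}\\
&\le C\|\Xi^O-f(E)\|_F^2+CL\eta .
\end{aligned}
$$
By (i), Proposition 3.1(i) applies. This proves (ii).

(iii) By (11), $\nu$ is determined by $\mu$. By Fatou's theorem on Poisson integrals, $\operatorname{Im}\theta/\operatorname{Im}g$ converges $\mu$-almost everywhere to $d\nu/d\mu$ as $\eta\to0$. Inserting the boundary value
$$g(\lambda+i0)=\mathrm{p.v.}\!\int\frac{\rho(x)\,dx}{x-\lambda}+i\pi\rho(\lambda)$$
in (11) shows that this limit is (1). Finally, $\|\Xi^O-\Sigma\|_F^2=\tau(\Sigma^2)-\|\Xi^O\|_F^2$. By (ii) and dominated convergence, $\mathbb E\|\Xi^O\|_F^2\to\int\xi^2d\mu$. ∎

Part (iii) gives a theoretical counterpart of the Average Oracle. With exponential weights, time-independent sample eigenvalues force time-independent oracle eigenvalues, and (1) computes them without any calibration period. If the spectrum is not steady, Proposition 3.3 shows what is missing: the velocity of $\tau\log(E_s-z)$, which is also observable, must be added to the exponent in (11).

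#### 3.2.1 Optimal decay rate

A short memory follows the drift, and a long memory reduces the noise. This trade-off can also be resolved without a test set.

**Corollary 3.2.** *Suppose that the assumptions of Theorem 3.2 hold for each $q$ in a finite set. Let $\hat\Xi$ be the estimator $\xi_\eta(E)$ for the value of $q$ that maximizes $\tau(\xi_\eta(E)^2)$, and let $\Xi^O_q$ be the oracle for rate $q$. Then*
$$\lim_{\eta\to0}\limsup_n\ \mathbb E\Big[\|\hat\Xi-\Sigma\|_F^2-\min_q\|\Xi_q^O-\Sigma\|_F^2\Big]=0 .$$

*Proof.* Fix $q$. By Theorem 3.2(ii), both $\|\xi_\eta(E)-\Sigma\|_F^2$ and $\|\Xi^O_q-\Sigma\|_F^2$ differ from $\tau(\Sigma^2)-\tau(\xi_\eta(E)^2)$ by terms that vanish in $L^1$ in the iterated limit. The term $\tau(\Sigma^2)$ does not depend on $q$. ∎

### 3.3 Other windows

Given finitely many models that satisfy the assumptions of Theorem 3.2, we can let $\eta$ tend to $0$ slowly. We then obtain one function of $E$ that attains the oracle in all of them. For any other window of full rank, this already fails for two models.

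**Theorem 3.3.** *Let $w$ be a window of full rank that is not exponential. There are $c>0$ and two strictly stationary, conditionally Gaussian models, each with exogenous drift, steady spectrum and (H1)–(H4), such that for every sequence of measurable matrix-valued maps $\Psi_n$,*
$$\liminf_n\ \max_{\text{two models}}\Big(\mathbb E\|\Psi_n(E)-\Sigma\|_F^2-\mathbb E\|\Xi^O-\Sigma\|_F^2\Big)\ge c .$$
*In the first model, the covariance is constant in time.*

The proof uses the following characterization.

**Theorem 3.4 (Puri and Rubin, 1970).** *Let $U$ and $U'$ be i.i.d. non-negative random variables with a density. If $|U-U'|$ has the same law as $U$, then that law is exponential.*

When $U$ and $U'$ have density $w$, the variable $U$ is the lag between a training point and the forecast date. The variable $|U-U'|$ is the lag between two training points, which is what the sample spectrum sees.

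*Proof of Theorem 3.3.* Let $U,U'$ be independent with density $w$. The cosine transform determines a law on $[0,\infty)$. By Theorem 3.4, there is therefore $\alpha>0$ with
$$\Delta:=\tfrac14\big(\mathbb E\cos\alpha(U-U')-\mathbb E\cos\alpha U\big)\ne0 .$$

**The two models.** Let $D$ be block diagonal with blocks $\mathrm{diag}(3/2,1/2)$, and let $R$ rotate each block by the angle $\alpha/(2n)$. If $n$ is odd, both get a last diagonal entry equal to $1$. Let $O$ be Haar orthogonal and let the $z_s$ be independent standard Gaussian vectors, independent of $O$. Put
$$\zeta_s=OR^sD^{1/2}z_s,\qquad\Gamma_s=OR^sDR^{-s}O^T.$$
Then $\tau(\Gamma_s)=1$ and $\tau(\Gamma_s\Gamma_r)=1+\frac14\cos(\alpha(s-r)/n)+O(1/n)$. Define
$$A=\frac1n\sum_jw_j\,z_{-j}z_{-j}^T,\qquad B=\frac1n\sum_jw_j\,\zeta_{-j}\zeta_{-j}^T .$$

The operator norms of $A$ and $B$ have bounded moments. With probability tending to $1$, their spectra lie in a fixed interval $[a_0,b_0]\subset(0,\infty)$ containing $1$. These are the standard Gaussian net estimates. For the upper bound, split the lags into blocks of $n$ and use $\sum_{i\ge0}w(i)<\infty$. For the lower bound, keep the last $\ell n$ dates, and compare the small-ball probability $(C\epsilon)^{\ell n}$ in one direction with the size $(C/\epsilon)^n$ of a net.

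Let $A'$ and $B'$ be copies of $A$ and $B$, independent of each other and of everything else. Replace each of them by the identity if its spectrum leaves $[a_0,b_0]$. The models are

- **Model I:** $x_s=B'^{1/2}z_s$, so that $\Sigma_s=B'$ and $E=B'^{1/2}AB'^{1/2}$;
- **Model II:** $x_s=A'^{1/2}\zeta_s$, so that $\Sigma_s=A'^{1/2}\Gamma_sA'^{1/2}$ and $E=A'^{1/2}BA'^{1/2}$.

Both are exogenous and satisfy (H1)–(H3), hence (H4) by Proposition 3.2. Both are strictly stationary, since $OR$ has the same law as $O$.

Up to an event of vanishing probability, the spectrum at any date, in either model, is that of a product of independent copies of $A$ and $B$. The matrix $O$ can be absorbed in the first factor, whose law is orthogonally invariant. Resampling one Gaussian vector changes the eigenvalue distribution function by $O(1/n)$. The spectrum is thus steady, by the argument of Example 2.1.

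**The sample covariances are indistinguishable.** In both models the law of $E$ is orthogonally invariant. We have just seen that the laws of its eigenvalues agree up to $o(1)$ in total variation. So the same is true of the laws of $E$.

We may assume that $\Psi_n$ is symmetric with $0\le\Psi_n\le b$, since projecting onto this convex set can only reduce the error. Then, by (2),
$$
\mathbb E^{\rm I}\,\tau(\Psi_n(E)E)-\mathbb E^{\rm II}\,\tau(\Psi_n(E)E)\to0.\tag{12}
$$

**The oracles differ.** Recall that $\tau(\Xi^OE)=\tau(\Sigma E)$. The truncation of $A'$ and $B'$ changes the expectations below by $o(1)$. For a deterministic symmetric $M$, Wick's formula gives
$$\mathbb E[AMA]=\Big(\frac1n\sum_jw_j\Big)^2M+\frac1{n^2}\sum_jw_j^2\,\big(M+\mathrm{Tr}(M)\,1\big).$$
Using this in Model II, and Wick's formula directly in Model I, we obtain
$$
\begin{aligned}
\mathbb E^{\rm I}\,\tau(\Sigma E)&=\mathbb E\,\tau(B^2)+o(1)\ \to\ 1+\tfrac14\,\mathbb E\cos\alpha(U-U')+\textstyle\int w^2,\\
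\mathbb E^{\rm II}\,\tau(\Sigma E)&=\mathbb E\,\tau(\Gamma_1A'BA')\ \to\ 1+\tfrac14\,\mathbb E\cos\alpha U+\textstyle\int w^2 .
\end{aligned}
$$
With (12), this shows that in at least one of the two models,
$$|\mathbb E\,\tau((\Psi_n(E)-\Xi^O)E)|\ge|\Delta|/2-o(1).$$
By the Cauchy–Schwarz inequality and (2), in that model $\mathbb E\|\Psi_n(E)-\Xi^O\|_F^2\ge\Delta^2/C-o(1)$.

Finally, in each model the pair $(E,\Sigma)$ is invariant in law under simultaneous orthogonal conjugation, and $E$ has simple spectrum almost surely. Given $E$, the law of $\Sigma$ is therefore invariant under sign changes of the eigenvectors of $E$. Hence $\mathbb E[\Sigma-\Xi^O\mid E]=0$. Since also $\tau(\Xi^O(\Sigma-\Xi^O))=0$, the excess error equals $\mathbb E\|\Psi_n(E)-\Xi^O\|_F^2$. ∎

For the flat window one can take $\alpha=\pi q$, which gives $\Delta=1/\pi^2$. The theorem applies to NLS, linear shrinkage and eigenvalue clipping, which are all functions of $E$. The holdout attains the oracle in both models, by Theorem 3.1, because it also uses the order of the observations.

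## 4 Conclusion

We studied eigenvalue cleaning when the population covariance changes over the estimation window. The time-ordered holdout remains asymptotically as good as the oracle, while $k$-fold CV on a flat window does not. This proves the advantage anticipated by Lamrani, Bongiorno and Potters (2025). With exponential weights and a steady spectrum, the oracle is given by the closed formula (1), whatever drives the eigenvectors. Among windows of full rank, this property characterizes exponential weights.

These results have limits. They are asymptotic and come without rates, so they do not identify the optimal test size under drift. Conditions (H1) and (H2) exclude a diverging market eigenvalue and a common volatility shock that is unpredictable at each step. When the covariance reacts to the data, we have verified (H4) only for the exponential window with a steady spectrum, and otherwise it remains an assumption on the observed eigenvalues. Finally, the benchmark throughout is the best forecast with the sample eigenvectors, and we make no claim about estimators that change those eigenvectors.
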